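\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Adapted and universal Fourier sampling for coordinate generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In generative compressed sensing, Fourier samples are drawn from a distribution fitted to the weights of the generator. We ask how much this gains over the best sampling strategy that ignores the weights. We answer the question for ReLU coordinate networks on the unit square, whose range in general spans an infinite-dimensional space. If the network reads the raw coordinates, stable recovery to accuracy $\eps$ takes $\log^3(1/\eps)$ adapted samples, against $\eps^{-2/3}\log(1/\eps)$ weight-independent ones. If it reads Fourier features with generic input weights, the two numbers are $\eps^{-2/5}\log(1/\eps)$ and $\eps^{-6/13}\log(1/\eps)$. Explicit densities and least squares achieve these rates. In the worst case over networks, all four are sharp up to constant factors, for every sampling design and every reconstruction method.
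\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing recovers a signal from few linear measurements by exploiting prior structure \cite{CRT,Don}. When the prior is the range of a Lipschitz generator with $k$ bounded latent variables, $O(k\log(1/\eps))$ Gaussian measurements give accuracy $\eps$ \cite{Bora}. With Fourier measurements one must also decide which frequencies to observe. The established rule samples each frequency in proportion to its squared local coherence with the generator \cite{B23}. Angella, Pastore and Santacesaria \cite{APS} recently extended this rule to Hilbert spaces.

The rule is costly. The coherence has to be estimated from the trained weights, and the acquisition has to be redesigned whenever the network is retrained. Its benefit is measured in \cite{B23,APS} against uniform sampling, which has no counterpart on an infinite set of frequencies. A more natural competitor is a variable density fixed in advance. This leads to our question: \emph{how many samples does knowledge of the weights actually save?}

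For the generalized generative networks of \cite{APS} the question is degenerate. Their last layer is an arbitrary linear map into $\ell^2$, which can place the range at frequencies that a given design rarely visits. The experiments of \cite{APS}, however, use a different object: the decoder of a functional autoencoder \cite{FAE}, with ReLU activations. This is a \emph{coordinate network}. It reads a latent code $z$ and a point $x$, augmented with Fourier features, and returns $G(z)(x)$. On a fixed grid it is an ordinary ReLU network whose width grows with the number of pixels. In the continuum its range can span an infinite-dimensional space, as $G(z)(x)=\max(0,x_1-z)$ already shows, so the theory of \cite{APS} does not cover it. On the other hand, its architecture constrains its Fourier transform, and our question becomes meaningful.

The answer is the following table of worst-case sample complexities, where $\Lambda=\log(1/\eps)$.
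\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & \text{adapted to the weights} & \text{independent of the weights}\\ \hline
\text{raw coordinates} & \Lambda^3 & \eps^{-2/3}\Lambda\\
\text{Fourier features, generic input weights} & \eps^{-2/5}\Lambda & \eps^{-6/13}\Lambda
\end{array}
\]
With raw coordinates, adaptation replaces a polynomial rate by a polylogarithmic one. With Fourier features it improves the rate only by the factor $\eps^{-4/65}$. The features make the adapted rate worse and the weight-independent rate better.

Our contributions are the following.
\begin{itemize}
\item We bound the local coherence of coordinate generators of any depth and width. The bounds are governed by the order of contact between straight lines and the creases of $G(z)$, that is, the curves along which neurons switch.
\item We derive explicit sampling densities and prove that least squares attains the four rates.
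\item We prove matching lower bounds, including the logarithms, using one network with four latent variables and an open set of input weights.
\item We deduce that the resolution-independent guarantee of \cite{APS} does not extend to all ReLU coordinate generators, whatever the sampling and reconstruction method.
\end{itemize}
All rates describe the limit $\eps\to0$ for a fixed network. We do not track the dependence of the constants on its size.

\subsection{Related work}

\textit{Coherence-based generative sensing.}
Guarantees for subsampled unitary measurements were given in \cite{B22}, adapted densities in \cite{B23}, and a framework for general model classes in \cite{ACD}. These works and \cite{APS} bound the sample complexity in terms of the coherence. Our task is to evaluate the coherence, which here need not be square summable. The passage from coherence to recovery follows those works and the covering argument of \cite{Bora}. The lower bounds of \cite{KKP,LS} concern arbitrary linear measurements, and are therefore at most logarithmic in $1/\eps$.

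\textit{Fourier sampling of functions.}
Variable densities were derived from local coherence with wavelets in \cite{KW}. Siegel \cite{Sie} determined, up to logarithms, the number of Fourier samples needed for a range of Besov balls. For periodic functions in the plane whose gradient has bounded variation, which is the regularity of a crease, his result gives about $\eps^{-1}$ samples. Kutyniok and Lim \cite{KL} recover cartoon images under a curvature condition, using for each shear a density of the same shape as our profile with $\theta=1$ below. The squared local coherence of shearlets decays like $|\xi|^{-3/2}$ \cite{AFG}, which corresponds to contact of order two. Our exponents come from contact of orders three and four, which persists under perturbation in families of creases.

\textit{Coordinate networks.}
Fourier features were popularized by \cite{Tan}. The anisotropic Fourier decay of a single ReLU network was computed in \cite{Rah}. We need a bound relative to the norm that is uniform over all differences $G(z)-G(z')$, however small their support. Najaf and Ongie \cite{NO} prove exact recovery of certain shallow networks with Fourier features from low-pass samples. To our knowledge, sharp rates for stable recovery with deep coordinate generators, and the comparison between the two columns of the table, have not appeared in the literature.

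\textit{Techniques.}
The effect of flat boundary points on the Fourier transform of a planar set is classical \cite{Ran}. Our hard instances are versions of Knapp's example from Fourier restriction theory \cite{St}. The use of Gaussian channel capacity for recovery lower bounds is taken from \cite{PW}.

\subsection{Structure of the paper}
Section~\ref{sec:setup} defines the model and states the results. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Setup and Main Results}\label{sec:setup}

Let $\Omega=[0,1]^2$, and let $\|\cdot\|$ denote the norm of the complex space $L^2(\Omega)$ or of $\mathbb C^m$. We write
\[
\hat u(\xi)=\int_\Omega u(x)e^{-2\pi i\xi\cdot x}\,dx,\qquad \F u=(\hat u(\xi))_{\xi\in\Z^2},
\]
so that $\F$ is unitary. Throughout, $\br{t}=1+|t|$, $\sigma(t)=\max(0,t)$, $0<\eps\le1/10$ and $\Lambda=\log(1/\eps)$.

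\begin{definition}[Coordinate generator]
Let $\Phi\colon\R^k\times\R^n\to\R$ be a feedforward ReLU network, with biases allowed. Let $\gamma$ be either the \emph{plain encoding} $\gamma(x)=x$ or a \emph{Fourier encoding}
\[
\gamma(x)=\big(x,\cos(\omega_1\cdot x),\sin(\omega_1\cdot x),\dots,\cos(\omega_J\cdot x),\sin(\omega_J\cdot x)\big),\qquad\omega_j\in\R^2 .
\]
Given a real matrix $A$ of \emph{input weights} with $n$ rows, the associated coordinate generator is
\[
G(z)(x)=\Phi\big(z,A\gamma(x)\big),\qquad z\in[-1,1]^k,\quad x\in\Omega .
\]
We denote its range by $R(G)$ and set $\T=R(G)-R(G)$.
\end{definition}

For a multilayer perceptron with input $(z,\gamma(x))$, the matrix $A$ is the block of the first layer that acts on $\gamma(x)$. We always assume that a Fourier encoding satisfies
\begin{equation}\label{eq:jets}
w\longmapsto\big(\partial^\nu(w\cdot\gamma)(x)\big)_{1\le|\nu|\le4}\in\R^{14}\quad\text{is onto, for every }x\in\R^2 .
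\end{equation}
Random Fourier features have this property.

\begin{lemma}\label{lem:jets}
If $J\ge8$, then \eqref{eq:jets} holds for almost every $(\omega_1,\dots,\omega_J)$.
\end{lemma}

We measure success by the usual requirement of stability with respect to model error.

\begin{definition}
A \emph{design} of size $m$ is a random list $\Xi$ of $m$ points of $\Z^2$, with an arbitrary joint law. For $\kappa\ge1$, it is \emph{$(\kappa,\eps)$-accurate} for $G$ if there is a reconstruction map $(\Xi,\hat u_0|_\Xi)\mapsto\tilde u$ such that, for every $u_0\in L^2(\Omega)$,
\[
\mathbb P\Big(\|\tilde u-u_0\|\le\kappa\dist(u_0,R(G))+\eps\Big)\ge\tfrac34 .
\]
The reconstruction map may be randomized and may always depend on $G$.
\end{definition}

\subsection{Local Coherence and Sampling Strategies}

Since $\T$ need not be a finite union of cones, we define the local coherence directly on it:
\[
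\alpha_\xi=\sup_{f\in\T\setminus\{0\}}\frac{|\hat f(\xi)|}{\|f\|}.
\]
Let $V_0=\{(1,0),(0,1)\}$. For a finite set $V\supseteq V_0$ of unit vectors and $\theta\in[0,1]$, define the \emph{profile}
\begin{equation}\label{eq:beta}
\beta(\xi)=\br{\xi}^{-1}\max_{v\in V}\br{v\cdot\xi}^{-\theta}.
\end{equation}
We consider four cases, each with its own rate $M(\eps)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l|c|l|l}
\text{case}&\text{encoding}&\text{input weights}&\theta&V&M(\eps)\\ \hline
\text{(a)}&\text{plain}&\text{every }A&1&\text{depends on }G&\Lambda^3\\
\text{(b)}&\text{plain}&\text{every }A&0&V_0&\eps^{-2/3}\Lambda\\
\text{(c)}&\text{Fourier}&\text{almost every }A&1/3&\text{depends on }G&\eps^{-2/5}\Lambda\\
\text{(d)}&\text{Fourier}&\text{almost every }A&1/4&V_0&\eps^{-6/13}\Lambda
\end{array}
\]
The network $\Phi$ is arbitrary. ``Almost every'' refers to Lebesgue measure, with $\Phi$ and $\gamma$ fixed.

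\begin{theorem}\label{thm:coh}
In each of the four cases, with a suitable finite set $V$ in cases (a) and (c), there is a constant $C_G$ such that $\alpha_\xi^2\le C_G\,\beta(\xi)$ for all $\xi\in\Z^2$.
\end{theorem}

The reason is that changing $z$ can only move the creases among the level curves of finitely many fixed functions. In case (a) these curves are lines, and $V\setminus V_0$ lists their directions. In case (c), $V\setminus V_0$ lists the finitely many directions in which such a curve has contact of order four with a line.

The profile is not summable, so we damp it according to the target accuracy. Set
\begin{equation}\label{eq:q}
q(\xi)=\min\left\{\beta(\xi),\ \frac{\beta(\xi)^2}{\eps^2\br{\xi}^2}+\frac{1}{\eps\br{\xi_1}^2\br{\xi_2}^2}\right\},\qquad
Q=\sum_{\xi\in\Z^2}q(\xi),\qquad p=\frac qQ .
\end{equation}
In cases (b) and (d) the distribution $p$ is \emph{universal}: it depends on $\eps$ alone.

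\subsection{Recovery Guarantees}

Draw $\xi^{(1)},\dots,\xi^{(m)}$ independently from $p$. With the sampling and weighting operators $S$ and $D$ of \cite{APS}, the measurements of $u$ are
\[
(SD\F u)_i=\hat u(\xi^{(i)})\big/\sqrt{p(\xi^{(i)})},\qquad i=1,\dots,m.
\]

\begin{theorem}\label{thm:upper}
In each of the four cases there is a constant $C_G$, independent of $\eps$, such that if $m\ge C_GM(\eps)$, the following holds with probability at least $1-\eps$. Let $u_0\in L^2(\Omega)$, let $u^*$ be a nearest point to $u_0$ in $R(G)$, and put $u^\perp=u_0-u^*$ and $b=SD\F u_0+\eta$. Every $\tilde u\in R(G)$ with
$\|SD\F\tilde u-b\|\le\min_{u\in R(G)}\|SD\F u-b\|+\eps_{\rm opt}$
satisfies
\[
\|\tilde u-u_0\|\le\|u^\perp\|+\frac{2}{\sqrt m}\Big[2\|SD\F u^\perp\|+2\|\eta\|+\eps_{\rm opt}\Big]+\eps .
\]
In particular, the design is $(13,\eps)$-accurate for $G$.
\end{theorem}

The proof of case (b) also applies to Fourier encodings, for every $A$. Thus exceptional input weights never cost more than $C_G\,\eps^{-2/3}\Lambda$ samples.

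\subsection{Optimality}

All four lower bounds come from the \emph{tent network}
\[
\Phi_0(z,y)=\sigma\Big(\min\big\{z_1-|y_1-z_3|,\ z_2-|y_2-z_4|\big\}\Big),\qquad z\in[-1,1]^4,\quad y\in\R^2 .
\]
This is a ReLU network, since $|t|=\sigma(t)+\sigma(-t)$ and $2\min\{s,t\}=s+t-|s-t|$. We write $G_A$ for the generator defined by $\Phi_0$ and the input weights $A$.

\begin{theorem}\label{thm:lower}
Fix an encoding. There is a nonempty open cube $\A$ of input weights such that, for every $\kappa\ge1$, there are $c,\eps_0>0$ for which the following holds whenever $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If a design of size $m$ is $(\kappa,\eps)$-accurate for $G_A$ for some $A\in\A$, then
\[
m\ge c\,\Lambda^3\quad\text{(plain encoding)},\qquad m\ge c\,\eps^{-2/5}\Lambda\quad\text{(Fourier encoding)}.
\]
\item[(ii)] If one design of size $m$ is $(\kappa,\eps)$-accurate for $G_A$ for all $A$ in a set $\mathcal B\subseteq\A$ of outer Lebesgue measure $|\mathcal B|$, then
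\[
m\ge c\,|\mathcal B|\,\eps^{-2/3}\Lambda\quad\text{(plain encoding)},\qquad m\ge c\,|\mathcal B|\,\eps^{-6/13}\Lambda\quad\text{(Fourier encoding)}.
\]
\end{enumerate}
\end{theorem}

By part (ii), the universal rates cannot be improved even if the design only has to work for one percent of the weights in $\A$.

\begin{corollary}\label{cor}
For $A\in\A$, the local coherence of $G_A$ is not in $\ell^2(\Z^2)$. Hence no distribution is admissible in the sense of \cite{APS}, that is, none satisfies $\alpha_\xi^2\le Cp(\xi)$ for all $\xi$. Moreover, no finite design is $(\kappa,0)$-accurate for $G_A$, for any $\kappa$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:coh}--\ref{sec:rec}, the constants $c,C>0$ depend only on $G$ and may change from line to line.

\subsection{Setup and local coherence}\label{sec:coh}

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
The components of $\gamma$ and the constants span a translation-invariant space, so we may take $x=0$. There the cosines have only even derivatives. Those of orders two and four are, up to sign, the eight monomials of degrees two and four in $\omega_j$. The sines have only odd derivatives, and those of order three are, up to sign, the four cubic monomials. Distinct monomials are linearly independent functions, so the corresponding $8\times8$ and $4\times4$ determinants are nonzero polynomials in the frequencies. When neither vanishes, the derivatives of orders two to four can be prescribed. The component $x$ of $\gamma$ then adjusts the gradient.
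\end{proof}

Let $n_\Phi$ be the number of neurons of $\Phi$. Once an activation pattern is fixed, each preactivation and the output are affine functions of $(z,y)$. Let $\mathcal L\subset\R^n$ consist of the $y$-gradients of all these affine functions, over all patterns, together with their differences. This finite set depends on $\Phi$ only.

A \emph{crease function} is a nonconstant function of the form $\phi=\pm\,a\cdot A\gamma$ with $a\in\mathcal L$. A \emph{cell} is a subset of $\Omega$ defined by at most $2n_\Phi+1$ inequalities $\phi<\tau$ or $\phi\le\tau$, where the $\phi$ are crease functions and the levels $\tau\in\R$ are arbitrary.

\begin{lemma}\label{lem:struct}
For each $f\in\T$ there is a partition of $\Omega$ into at most $4^{n_\Phi}$ cells, on each of which $f$ is a constant or a crease function plus a constant. Each set $\{f>\tau\}$ or $\{-f>\tau\}$ is a disjoint union of at most $4^{n_\Phi}$ cells.
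\end{lemma}

\begin{proof}
Write $f=G(z)-G(z')$, and partition $\Omega$ according to the activation patterns at $(z,A\gamma(x))$ and at $(z',A\gamma(x))$. Each part is defined by $2n_\Phi$ inequalities, in which $z$ and $z'$ affect only the levels. An inequality involving a constant function is either redundant or makes the part empty. On each part, $f=a\cdot A\gamma+\text{const}$ with $a\in\mathcal L$. The condition $\pm f>\tau$ adds one more inequality.
\end{proof}

For a unit vector $e$, we measure the flatness of $\phi$ in the direction $e$ by
\[
\delta_r^\phi(e)=\min_{x\in\Omega}\ \max_{1\le j\le r}|\partial_e^j\phi(x)| .
\]

\begin{lemma}\label{lem:generic}
For a Fourier encoding and almost every $A$, there is a finite set $V\supseteq V_0$ of unit vectors such that, for every crease function $\phi$ and every unit vector $e$,
\[
\delta^\phi_3(e)\ge c\dist(e,V),\qquad\delta^\phi_4(e)\ge c .
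\]
\end{lemma}

\begin{proof}
For $\phi=w\cdot\gamma$, define $\Psi_w\colon\R^2\times\mathbb S^1\to\R^3$ by
\[
\Psi_w(x,e)=\big(\partial_e\phi(x),\partial_e^2\phi(x),\partial_e^3\phi(x)\big).
\]
By \eqref{eq:jets}, the map $(w,x,e)\mapsto\Psi_w(x,e)$ is a submersion. By the transversality theorem \cite[Chapter 2, \S3]{GP}, $0$ is then a regular value of $\Psi_w$ for almost every $w$. For $a\ne0$ the linear map $A\mapsto A^{\mathsf T}a$ is onto. Hence, for almost every $A$, the value $0$ is regular for all crease functions at once.

The domain of $\Psi_w$ has dimension three, so $\Psi_w$ is a local diffeomorphism at each zero. It therefore has finitely many zeros in $\Omega\times\mathbb S^1$. Near each of them $|\Psi_w|$ is at least a constant times the distance to that zero, and on the rest of $\Omega\times\mathbb S^1$ it is bounded below. The first inequality follows if $V$ consists of $V_0$ and the directions of these zeros, over all crease functions.

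At a zero $(x,e)$, the derivative of $\Psi_w$ obtained by moving $x$ along $e$ is $(0,0,\partial_e^4\phi(x))$. It is nonzero because the differential is invertible. Thus the first four derivatives along $e$ never vanish together, and compactness gives the second inequality.
\end{proof}

In case (c) we take $V$ from this lemma. In case (a) the crease functions are linear, and we obtain $V$ by adding to $V_0$ a unit vector orthogonal to the gradient of each of them.

We need two classical tools. The first is van der Corput's lemma \cite[Chapter VIII, Proposition 2]{St}. If $g$ is real and smooth on an interval $I$, $|g^{(j)}|\ge\delta$ on $I$, and $g'$ is monotone in the case $j=1$, then
\[
\Big|\int_Ie^{i\lambda g(s)}ds\Big|\le C_j(|\lambda|\delta)^{-1/j}.
\]

The second is the o-minimality of $\R_{\rm an}$, the structure of sets definable from polynomials and restrictions of analytic functions to compact boxes \cite[Sections 2 and 4]{DM}. We use the following consequences, in which all bounds are uniform in the parameters.
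\begin{itemize}
\item The members of a definable family of subsets of $\R$ have a bounded number of components. The members of a definable family of functions of one variable have a bounded number of intervals of monotonicity.
\item Given finitely many definable families of planar sets, for each value of the parameter the plane splits into a bounded number of pieces, each contained in or disjoint from each set. Outside finitely many vertical lines, the pieces are graphs of smooth functions over intervals and the bands delimited by consecutive graphs. These functions depend definably on the parameter.
\end{itemize}

\begin{lemma}\label{lem:cell}
In each of the four cases, $|\hat\one_E(\xi)|\le C\beta(\xi)$ for every cell $E$ and every $\xi\in\R^2$.
\end{lemma}

\begin{proof}
We may assume $|\xi|\ge1$. Let $e\perp\xi$ be a unit vector, and use the coordinates $s=e\cdot x$ and $t=\xi\cdot x/|\xi|$. In these coordinates the cells form finitely many definable families, parametrized by the levels and the rotation.

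Decompose the plane compatibly with $E$, with the level sets that define it, and with the sides of $\Omega$. Merge consecutive bands contained in $E$. Up to a null set, $E$ is then a disjoint union of at most $C$ regions $\{s\in I,\ g_-(s)<t<g_+(s)\}$. The graph of each $g_\pm$ lies in $\partial E$. By compatibility it lies in a single level set of a function $\phi$, which is a crease function, $x_1$ or $x_2$. Integrating in $t$, we bound $|\hat\one_E(\xi)|$ by $|\xi|^{-1}$ times a sum of at most $C$ terms
\[
Y=\Big|\int_Ie^{-2\pi i|\xi|g(s)}ds\Big|,\qquad\text{where }\phi(s,g(s))\text{ is constant and }|I|\le\sqrt2 .
\]
The trivial bound $Y\le\sqrt2$ proves case (b).

Let $1\le r\le4$. Differentiating $\phi(s,g(s))=\tau$ a total of $j\le r$ times expresses $\partial_e^j\phi(s,g(s))$ as a sum of bounded derivatives of $\phi$, each multiplied by a nonempty product of factors among $g',\dots,g^{(j)}$. Consequently
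\[
\max_{1\le j\le r}|g^{(j)}(s)|\ge c\,\delta^\phi_r(e)\qquad(s\in I).
\]
Indeed, this follows from the expression just described if the maximum is at most $1$, and from the boundedness of $\delta_r^\phi$ otherwise. Split $I$ into at most $C$ intervals on which $g'$ is monotone and the maximum is attained by a fixed $j$. Van der Corput's lemma and the trivial bound give
\begin{equation}\label{eq:vdc}
Y\le C\,\big\langle|\xi|\,\delta_r^\phi(e)\big\rangle^{-1/r}.
\end{equation}

Suppose $\phi$ is linear and $v\perp\nabla\phi$ is a unit vector. Then $|\xi|\delta_1^\phi(e)=|\nabla\phi|\,|v\cdot\xi|$, so $Y\le C\br{v\cdot\xi}^{-1}$. This proves case (a). It also handles the sides of $\Omega$ in all cases, since $V_0\subseteq V$.

For a crease function in case (c), note that $|v\cdot\xi|=|(v-e)\cdot\xi|\le|\xi|\,|v-e|$. Lemma~\ref{lem:generic} therefore gives $|\xi|\delta_3^\phi(e)\ge c\min_{v\in V}|v\cdot\xi|$, and we apply \eqref{eq:vdc} with $r=3$. In case (d), the choice $r=4$ gives $Y\le C\br{\xi}^{-1/4}\le C\br{\xi_1}^{-1/4}$.
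\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
Every $f\in\T$ is real, so $f=\int_0^\infty(\one_{\{f>\tau\}}-\one_{\{-f>\tau\}})\,d\tau$. By Lemmas~\ref{lem:struct} and~\ref{lem:cell}, the Fourier coefficient of each indicator has modulus at most $C\beta(\xi)$. By Chebyshev's inequality, it also has modulus at most $\|f\|^2/\tau^2$. Hence
\[
|\hat f(\xi)|\le2\int_0^\infty\min\big\{C\beta(\xi),\|f\|^2\tau^{-2}\big\}\,d\tau=4\sqrt{C\beta(\xi)}\,\|f\| .\qedhere
\]
\end{proof}

The next estimate accounts for the damping in \eqref{eq:q}. Its second term appears because $f$ need not be periodic.

\begin{lemma}\label{lem:decay}
For all $f\in\T$ and $\xi\in\Z^2$,
\[
|\hat f(\xi)|\le C\frac{\beta(\xi)}{\br{\xi}}+C\frac{\|f\|^{1/2}}{\br{\xi_1}\br{\xi_2}} .
\]
\end{lemma}

\begin{proof}
The functions in $\T$ are uniformly bounded and uniformly Lipschitz. This settles $\xi=0$. By symmetry, assume $\xi\ne0$ and $|\xi_1|\ge|\xi_2|$. Integration by parts gives
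\[
2\pi i\xi_1\hat f(\xi)=\widehat{\partial_1f}(\xi)-\int_0^1\big(f(1,x_2)-f(0,x_2)\big)e^{-2\pi i\xi_2x_2}\,dx_2 .
\]
Fix $\chi\in C_c^\infty(\R^2)$ equal to $1$ on $\Omega$. By Lemma~\ref{lem:struct}, $\partial_1f$ is almost everywhere a sum of at most $C$ terms $\one_E\,\chi\,\partial_1\phi$. The Fourier transform of such a term is the convolution of $\hat\one_E$ with one of finitely many Schwartz functions. Since $\beta(\xi-\xi')\le\br{\xi'}^2\beta(\xi)$, Lemma~\ref{lem:cell} yields $|\widehat{\partial_1f}(\xi)|\le C\beta(\xi)$.

On each side of $\Omega$, the function $f$ has at most $C$ intervals of monotonicity, so its variation there is at most $C\|f\|_\infty$. The boundary integral is therefore at most $C\|f\|_\infty/\br{\xi_2}$. Finally, by the Lipschitz bound, $|f|\ge\|f\|_\infty/2$ on a set of area at least $c\|f\|_\infty^2$. Hence $\|f\|_\infty\le C\|f\|^{1/2}$.
\end{proof}

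\begin{lemma}\label{lem:sum}
In each of the four cases, $Q\le CM(\eps)/\Lambda$.
\end{lemma}

\begin{proof}
We have $q\le q'+q''$, where
\[
q'=\min\{\beta,\ \eps^{-2}\beta^2\br{\xi}^{-2}\},\qquad q''=\min\{\beta,\ \eps^{-1}\br{\xi_1}^{-2}\br{\xi_2}^{-2}\}.
\]
Both increase with $\beta$, so we may treat each $v\in V$ in \eqref{eq:beta} separately. For dyadic $1\le T\le X$, the block where $X\le\br{\xi}<2X$ and $T\le\br{v\cdot\xi}<2T$ contains at most $CXT$ lattice points. Its contribution to $\sum q'$ is at most
\[
C\min\{T^{1-\theta},\ \eps^{-2}X^{-3}T^{1-2\theta}\}
=CT^{1-\theta}\min\big\{1,\ (T_0/T)^{3+\theta}(T/X)^3\big\},\qquad T_0=\eps^{-2/(3+\theta)} .
\]

Let $\theta=1$. There are $O(\Lambda^2)$ blocks with $X\le1/\eps$, and each contributes $O(1)$ to $\sum\beta$. The other blocks contribute $O(1)$ in total to $\sum q'$. They also contribute $O(1)$ to $\sum q''$, because
\begin{equation}\label{eq:tail}
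\sum_{|\xi|>B}\br{\xi_1}^{-2}\br{\xi_2}^{-2}\le C/B\qquad(B\ge1).
\end{equation}

Now let $\theta\in\{0,1/3,1/4\}$. Summing over $X\ge T$ gives at most $CT^{1-\theta}(1+\log(T_0/T))$ if $T\le T_0$, and at most $CT^{1-\theta}(T_0/T)^{3+\theta}$ otherwise. Summing over $T$ gives
\[
\sum q'\le CT_0^{1-\theta}=C\eps^{-2(1-\theta)/(3+\theta)} .
\]
The three exponents are $2/3$, $2/5$ and $6/13$. For $q''$, use $\beta\le\br{\xi}^{-1}$ and the blocks where $\max_i\br{\xi_i}\asymp X$ and $\min_i\br{\xi_i}\asymp T$. Each contributes at most $CT\min\{1,\eps^{-1}T^{-3}(T/X)\}$. The same summation gives $\sum q''\le C\eps^{-1/3}$, which is of lower order.
\end{proof}

\subsection{Generalized Restricted Isometry Property}

We need only the lower half of a restricted isometry property, and only above the scale $\eps$. Put
\[
\|f\|_m=m^{-1/2}\|SD\F f\|,\qquad\T_\eps=\{f\in\T:\|f\|\ge\eps\}.
\]

\begin{lemma}\label{lem:rip}
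If $m\ge CQ\Lambda$, then with probability at least $1-\eps$ we have $\|f\|_m\ge\frac12\|f\|$ for all $f\in\T_\eps$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:coh} and Lemma~\ref{lem:decay} give
\begin{equation}\label{eq:env}
|\hat f(\xi)|^2\le Cq(\xi)\|f\|^2\qquad(f\in\T_\eps).
\end{equation}
Let $P$ be the projection onto the frequencies $|\xi|\le B$. Since $\beta\le\br{\xi}^{-1}$, Lemma~\ref{lem:decay} gives $|\hat f(\xi)|\le C\br{\xi_1}^{-1}\br{\xi_2}^{-1}$ on $\T$. By \eqref{eq:tail}, we can choose $B=C\eps^{-2}$ so that $\|f-Pf\|\le\eps/20$ on $\T$.

For $|\xi|\le B$ we have $q(\xi)\ge\br{B}^{-4}$. Also $Q\le C/\eps$, so $p(\xi)\ge c\eps^9$. Thus $\|Pg\|_m\le C\eps^{-9/2}\|g\|$ for every $g$ and every draw. Choose $\rho=c\eps^{11/2}\le\eps/20$ so that $\|g\|\le\rho$ implies $\|Pg\|_m\le\eps/20$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\T_\eps$. Since $\T$ is a Lipschitz image of $[-1,1]^{2k}$, we have $|\mathcal N|\le e^{C\Lambda}$.

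Fix $g\in\mathcal N$. Then $\|Pg\|_m^2$ is an average of $m$ independent variables with mean $\|Pg\|^2\ge0.9\|g\|^2$. By \eqref{eq:env}, they take values in $[0,CQ\|g\|^2]$. The multiplicative Chernoff bound gives
\[
\mathbb P\big(\|Pg\|_m^2<\tfrac12\|g\|^2\big)\le e^{-cm/Q}.
\]
For $m\ge CQ\Lambda$, with probability at least $1-\eps$ this event occurs for no $g\in\mathcal N$. In that case, given $f\in\T_\eps$, choose $g\in\mathcal N$ with $\|f-g\|\le\rho$. Then
\[
\|f\|_m\ge\|Pf\|_m\ge\frac{\|g\|}{\sqrt2}-\frac{\eps}{20}\ge\Big(\frac{0.95}{\sqrt2}-0.05\Big)\|f\|\ge\frac12\|f\| .\qedhere
\]
\end{proof}

\subsection{Recovery bounds}\label{sec:rec}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The range $R(G)$ is compact, so the minima exist. By Lemma~\ref{lem:sum}, the hypothesis of Lemma~\ref{lem:rip} holds when $C_G$ is large enough. On the event of that lemma, $\|f\|\le2\|f\|_m+\eps$ for all $f\in\T$. For $f=\tilde u-u^*$, the near optimality of $\tilde u$ gives
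\[
\|SD\F f\|\le2\|SD\F u^*-b\|+\eps_{\rm opt}\le2\|SD\F u^\perp\|+2\|\eta\|+\eps_{\rm opt}.
\]
The stated bound follows from $\|\tilde u-u_0\|\le\|u^\perp\|+\|f\|$.

For fixed $u_0$ we have $\E\|u^\perp\|_m^2=\|u^\perp\|^2$, so $\|u^\perp\|_m\le3\|u^\perp\|$ with probability at least $8/9$. With $\eta=0$ and $\eps_{\rm opt}=0$, the error is thus at most $13\|u^\perp\|+\eps$ with probability at least $1-\frac19-\frac1{10}>\frac34$.
\end{proof}

\subsection{Lower bounds}

We first show that locating one of $N$ thin tents takes at least a constant times $\log N$ samples in the frequency band that carries them. We then count the bands that a design must serve. For $\Gamma\subset\Z^2$, let $P_\Gamma$ be the projection onto the frequencies in $\Gamma$, and let $|\Xi\cap\Gamma|$ be the number of distinct sampled frequencies in $\Gamma$.

\begin{lemma}\label{lem:info}
Let $N\ge16$, and let $f_1,\dots,f_N\in R(G)$ vanish outside pairwise disjoint sets of area at most $a$. Suppose that, for some $\rho\ge10\eps$ and some finite $\Gamma\subset\Z^2$,
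\[
\rho\le\|f_j\|\le8\rho,\qquad\|f_j-P_\Gamma f_j\|\le\frac{\rho}{10\kappa}\qquad(1\le j\le N).
\]
Then every $(\kappa,\eps)$-accurate design satisfies
\[
\E|\Xi\cap\Gamma|\ge\frac{\log N}{4\log\big(1+(160\kappa)^2a|\Gamma|\big)} .
\]
\end{lemma}

\begin{proof}
Let $j^*$ be uniform on $\{1,\dots,N\}$. Let $g$ have independent centered circular complex Gaussian Fourier coefficients of variance $\rho^2/(400\kappa^2|\Gamma|)$ on $\Gamma$, and zero coefficients elsewhere. Take $j^*$, $g$ and $\Xi$ independent, and set $u_0=P_\Gamma f_{j^*}+g$.

By Markov's inequality, $\|g\|\le\rho/(10\kappa)$ with probability at least $3/4$, and then $\|u_0-f_{j^*}\|\le\rho/(5\kappa)$. Hence, with probability at least $1/2$,
\[
\|\tilde u-f_{j^*}\|\le(\kappa+1)\frac{\rho}{5\kappa}+\eps\le\frac\rho2 .
\]
The $f_j$ are at mutual distance at least $\sqrt2\rho$, so in this event $\tilde u$ identifies $j^*$. By Fano's inequality \cite{CT}, the mutual information between $j^*$ and the data is at least $\frac12\log N-\log2\ge\frac14\log N$.

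Given $\Xi$, the data consist of zeros and of the values $\hat f_{j^*}(\xi)+\hat g(\xi)$ for $\xi\in\Xi\cap\Gamma$. Since $|\hat f_j(\xi)|^2\le a\|f_j\|^2\le64a\rho^2$, these are outputs of independent Gaussian channels with signal-to-noise ratio at most $(160\kappa)^2a|\Gamma|$. By the capacity formula \cite{CT}, the mutual information is at most $\E|\Xi\cap\Gamma|\,\log(1+(160\kappa)^2a|\Gamma|)$.
\end{proof}

From now on $G=G_A$, and we write $A\gamma=(\phi,\psi)$. Let $A_0$ be the matrix that selects the first two components of $\gamma$, so that $A_0\gamma(x)=x$. Let $\A_0$ be an open ball around $A_0$ on which $\|A\gamma-\mathrm{id}\|_{C^1(\Omega)}\le1/100$. For $A\in\A_0$, the map $A\gamma$ is uniformly bi-Lipschitz on $\Omega$, its Jacobian lies in $[1/2,2]$, and the image of the interior of $\Omega$ contains $[0.1,0.9]^2$. Put $\Omega'=[1/3,2/3]^2$.

\begin{lemma}\label{lem:tent}
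Given $\kappa,C_0\ge1$, there are $K\ge4$ and $c>0$ with the following property. Let $A\in\A_0$ and $x_0\in\Omega'$, let $e$ be a unit vector, and let $0<16h\le H\le\ell\le K^{-2}$ satisfy $h^3\ell\ge800\eps^2$. Suppose that
\begin{equation}\label{eq:flat}
|\partial_e\phi|\le C_0\frac h\ell\quad\text{on}\quad U=\{x\in\Omega:\ |\phi(x)-\phi(x_0)|\le H,\ |\psi(x)-\psi(x_0)|\le\ell\}.
\end{equation}
Then every $(\kappa,\eps)$-accurate design for $G_A$ satisfies $\E|\Xi\cap\Gamma(e,h,\ell)|\ge c\log(H/h)$, where
\[
\Gamma(e,h,\ell)=\{\xi\in\Z^2:\ K^{-2}\le h|e^\perp\cdot\xi|\le K,\quad K^{-2}\le\ell|e\cdot\xi|\le K\}.
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $C_0$. Let $N=\lfloor H/h\rfloor$. For $1\le j\le N$, put
\[
\tau_j=\phi(x_0)-H+(2j-1)h,\qquad f_j=G_A\big(h,\ell,\tau_j,\psi(x_0)\big).
\]
The sets $\{f_j\ne0\}=\{|\phi-\tau_j|<h,\ |\psi-\psi(x_0)|<\ell\}$ are disjoint. They lie in $U$ and away from $\partial\Omega$. The change of variables $y=A\gamma(x)$ shows that they have area at most $a=8h\ell$, and that $f_j\ge h/2$ on a set of area at least $h\ell/2$. Since $0\le f_j\le h$, we get $\rho\le\|f_j\|\le8\rho$ with $\rho^2=h^3\ell/8\ge100\eps^2$.

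Write $f=f_j$. Since $|\nabla f|\le2$, we have $\|\partial_{e^\perp}f\|_{L^1}\le Ch\ell$. Where the first term of the minimum in $\Phi_0$ is active, \eqref{eq:flat} gives $|\partial_ef|\le C_0h/\ell$ almost everywhere. Within $\{f\ne0\}$, the second term is active only where $\ell-|\psi-\psi(x_0)|\le h$, a set of area at most $8h^2$. Thus $\|\partial_ef\|_{L^1}\le Ch^2$.

The periodic extension of $f$ is Lipschitz. For a unit vector $v$ and $\tau>0$, Parseval's identity gives
\[
\sum_\xi|\hat f(\xi)|^2|e^{2\pi i\tau v\cdot\xi}-1|^2=\|f(\cdot+\tau v)-f\|^2\le h\tau\|\partial_vf\|_{L^1}.
\]
If $|v\cdot\xi|\ge T$, the average of $|e^{2\pi i\tau v\cdot\xi}-1|^2$ over $\tau\in[0,1/T]$ is at least $1$. Hence
\[
\sum_{|v\cdot\xi|\ge T}|\hat f(\xi)|^2\le h\|\partial_vf\|_{L^1}/T .
\]
Take $(v,T)=(e^\perp,K/h)$ and $(v,T)=(e,K/\ell)$. It follows that $f$ has energy at most $C\rho^2/K$ outside the rectangle $\{h|e^\perp\cdot\xi|\le K,\ \ell|e\cdot\xi|\le K\}$.

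The lattice points of this rectangle that are not in $\Gamma=\Gamma(e,h,\ell)$ lie in two rectangles of area $4/(Kh\ell)$, whose sides have length at least $2$. There are thus at most $C/(Kh\ell)$ such points, and each carries energy at most $a\|f\|^2\le Ch\ell\rho^2$. Altogether, $\|f-P_\Gamma f\|^2\le C\rho^2/K$. Choose $K$ so that this is at most $\rho^2/(10\kappa)^2$. Since $a|\Gamma|\le CK^2$, Lemma~\ref{lem:info} concludes the proof.
\end{proof}

For the plain encoding, let $e(A)$ be the unit vector near $(0,1)$ that is orthogonal to $\nabla\phi$. Then $\partial_{e(A)}\phi=0$, so \eqref{eq:flat} always holds for $e=e(A)$. For a Fourier encoding, \eqref{eq:flat} holds near flat points of the level curves of $\phi$.

\begin{lemma}\label{lem:flat}
Fix a Fourier encoding. There are $C_0\ge1$ and $\ell_0>0$ with the following property. Let $A\in\A_0$, $x_0\in\Omega'$ and $r\in\{3,4\}$, and suppose that $\partial_e^j\phi(x_0)=0$ for $1\le j<r$. Then \eqref{eq:flat} holds for all $\ell\le\ell_0$, with $h=\ell^r$ and $H=\ell^{r-1}$.
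\end{lemma}

\begin{proof}
Let $x=x_0+se+te^\perp\in U$. The bi-Lipschitz property gives $|s|,|t|\le C\ell$. By Taylor's theorem, uniformly on $\A_0$,
\[
\phi(x_0+se)-\phi(x_0)=O(\ell^r),\qquad\partial_e\phi(x_0+se)=O(\ell^{r-1}).
\]
We have $|\partial_{e^\perp}\phi(x_0)|=|\nabla\phi(x_0)|\ge0.9$. For small $\ell$ it follows that $|\partial_{e^\perp}\phi|\ge1/2$ on the segment from $x_0+se$ to $x$. The mean value theorem gives $|t|/2\le H+C\ell^r$. Therefore $|\partial_e\phi(x)|\le C(\ell^{r-1}+|t|)\le C_0\ell^{r-1}$.
\end{proof}

The next lemma is the source of the two different exponents. Contact of order three occurs in a whole arc of directions for a single matrix $A$. Contact of order four occurs in an isolated direction, which turns as $A$ varies.

\begin{lemma}\label{lem:family}
For a Fourier encoding there are an open cube $\A\subset\A_0$, an open arc $I\subset\mathbb S^1$ and a smooth map $\A\ni A\mapsto e(A)\in\mathbb S^1$ such that:
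\begin{enumerate}
\item[(1)] for all $A\in\A$ and $e\in I$, the derivatives $\partial_e\phi$ and $\partial_e^2\phi$ have a common zero in $\Omega'$;
\item[(2)] for all $A\in\A$ and $e=e(A)$, the derivatives $\partial_e\phi$, $\partial_e^2\phi$ and $\partial_e^3\phi$ have a common zero in $\Omega'$;
\item[(3)] $|\{A\in\A:e(A)\in I'\}|\le C|I'|$ for every arc $I'$.
\end{enumerate}
For the plain encoding, (3) holds on a small cube $\A$ around $A_0$.
\end{lemma}

\begin{proof}
Write $x=(\frac12+t,\frac12+s)$ and $e=(\sin\zeta,\cos\zeta)$, so that $\partial_e=\cos\zeta\,\partial_s+\sin\zeta\,\partial_t$. By \eqref{eq:jets}, for a small fixed $\lambda>0$ there is $A_*\in\A_0$ for which
\[
\phi=\text{const}+t+\lambda(s^2t+s^4)+O\big(|(s,t)|^5\big).
\]
Increasing the entry $A_{12}$ by $\mu$ adds $\mu x_2$ to $\phi$. To first order in $(s,t,\zeta,\mu)$,
\begin{equation}\label{eq:lin}
(\partial_e\phi,\ \partial_e^2\phi,\ \partial_e^3\phi)=(\zeta+\mu,\ \ 2\lambda t,\ \ 24\lambda s+6\lambda\zeta).
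\end{equation}
This linear map is invertible in $(s,t,\zeta)$. The implicit function theorem gives a common zero of the three derivatives that depends smoothly on $A$ near $A_*$. This defines $e(A)$ and proves (2). By \eqref{eq:lin}, $\partial\zeta/\partial A_{12}=-1$ at $A_*$. On a small cube we thus have $|\partial\zeta/\partial A_{12}|\ge1/2$, and Fubini's theorem gives (3). For the plain encoding, $\tan\zeta=-A_{12}/A_{11}$, and the same argument applies at $A_0$.

The first two components of \eqref{eq:lin} are invertible in $(t,\zeta)$. So the equations $\partial_e\phi=\partial_e^2\phi=0$ have a smooth solution $t(s,A)$, $\zeta(s,A)$, and for $A=A_*$ both functions are $O(s^2)$. At $A_*$ the first equation then reads
\[
\zeta=-\lambda(2st+4s^3)+O(s^4),
\]
so $\zeta=O(s^3)$. The second reads $\lambda(2t+12s^2)=O(s^3)$. Hence $t=-6s^2+O(s^3)$ and $\zeta=8\lambda s^3+O(s^4)$. For a small fixed $s_0>0$, we get $\zeta(-s_0,A_*)<0<\zeta(s_0,A_*)$. After shrinking $\A$, the intermediate value theorem shows that $\zeta(\cdot,A)$ covers a fixed interval around $0$ for every $A\in\A$. This proves (1).
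\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\A$ from Lemma~\ref{lem:family}, and $K$ from Lemma~\ref{lem:tent}. Here $C_0=1$ for the plain encoding, and $C_0$ is given by Lemma~\ref{lem:flat} otherwise. Constants now depend on $\gamma$ and $\kappa$, and $\eps$ is small.

If $\xi\in\Gamma(e,h,\ell)$, then $\xi\ne0$ and $|e\cdot\xi|/|\xi|\le K^3h/\ell$. Consequently,
\begin{equation}\label{eq:arcs}
\text{for each }\xi,\text{ the set }\{e:\xi\in\Gamma(e,h,\ell)\}\text{ lies in two arcs of length at most }Ch/\ell .
\end{equation}

\emph{Part (i), plain encoding.}
Apply Lemma~\ref{lem:tent} with $e=e(A)$ and $H=\ell$, letting $h$ and $\ell$ range over the integer powers of $K^{-4}$ with
\[
\eps^{1/2}\le h\le\eps^{1/4},\qquad\eps^{1/8}\le\ell\le K^{-4}.
\]
Then $h^3\ell\ge\eps^{13/8}\ge800\eps^2$ and $H/h\ge\eps^{-1/8}$. There are at least $c\Lambda^2$ such pairs, and their bands are pairwise disjoint. Each band receives at least $c\Lambda$ samples in expectation, so $m\ge c\Lambda^3$.

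\emph{Part (i), Fourier encoding.}
Let $h=\ell^3$ and $H=\ell^2$, with $\ell^{10}=800\eps^2$. By Lemmas~\ref{lem:tent}, \ref{lem:flat} and~\ref{lem:family}(1), we have $\E|\Xi\cap\Gamma(e,h,\ell)|\ge c\Lambda$ for every $e\in I$. Integrating over $I$ and using \eqref{eq:arcs} gives
\[
c\Lambda|I|\le Cm\,h/\ell=Cm\ell^2 .
\]
Since $\ell^2\asymp\eps^{2/5}$, this is the claim.

\emph{Part (ii).}
For the plain encoding, let $H=\ell=K^{-2}$ and $h^3\ell=800\eps^2$, so that $h/\ell\asymp\eps^{2/3}$. For a Fourier encoding, let $h=\ell^4$ and $H=\ell^3$, with $\ell^{13}=800\eps^2$, so that $h/\ell\asymp\eps^{6/13}$. Consider the measurable function
\[
Z(A)=\E|\Xi\cap\Gamma(e(A),h,\ell)|.
\]
It is at least $c\Lambda$ on $\mathcal B$ by Lemma~\ref{lem:tent}, combined in the Fourier case with Lemmas~\ref{lem:flat} and~\ref{lem:family}(2). The law of $\Xi$ does not depend on $A$, so \eqref{eq:arcs} and Lemma~\ref{lem:family}(3) give $\int_\A Z\le Cm\,h/\ell$. By Markov's inequality, $c\Lambda|\mathcal B|\le Cm\,h/\ell$, as required.
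\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A $(\kappa,0)$-accurate design is $(\kappa,\eps)$-accurate for every $\eps$, which contradicts Theorem~\ref{thm:lower}(i). The tents used in that proof belong to $\T$, because $0\in R(G_A)$. Each has at least half of its energy in $\{|\xi|\ge K^{-2}/h\}$, and $h$ can be arbitrarily small. Every tail of $\sum\alpha_\xi^2$ is therefore at least $1/2$.
\end{proof}

\begin{remark}
Choosing each frequency in the light of earlier measurements saves at most a factor $\Lambda$. Indeed, in the setting of Lemma~\ref{lem:tent}, run an accurate sequential method on the inputs $0$ and $P_\Gamma f_1$ with the same randomness. Its output has norm at most $\eps$ in the first run and at least $\rho/2>\eps$ in the second, each with probability at least $3/4$. The runs agree until a frequency in $\Gamma$ is requested. So the list $\Xi$ requested on input $0$ satisfies $\E|\Xi\cap\Gamma|\ge1/2$. Using this in place of Lemma~\ref{lem:info} gives all bounds of Theorem~\ref{thm:lower} divided by $\Lambda$. In part (ii), the rule for choosing frequencies must be independent of $A$.
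\end{remark}

\section{Conclusions}\label{sec:concl}

For ReLU coordinate generators in the plane, the value of adapting Fourier samples to the weights is decided by the shape of the creases. Straight creases concentrate their energy along a few lines in frequency. These lines are cheap to sample when their directions are known and expensive to find otherwise. Fourier features bend the creases and spread their energy over many directions. A single density, which behaves like $|\xi|^{-5/4}$ away from the axes and below the damping scale, then comes within a factor $\eps^{-4/65}$ of the optimal worst-case adapted rate.

The results have three limitations. First, the constants and the size of $V$ may be very large for deep networks, so the asymptotic rates need not be visible at practical resolutions; we have run no experiments. Second, the lower bounds are worst case in $\Phi$ and concern recovery that is stable under model error. A particular trained network may need fewer samples and may benefit more from adaptation. Third, as in \cite{APS}, we do not address the cost of solving the nonconvex least squares problem. It remains open to find the rates in dimension three, where the creases are surfaces, and the rates when all weights of $\Phi$ are generic.

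\end{document}
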